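# Asymptotically Optimal Recovery of Gaussian Fields from Noisy Data in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random function is to be recovered, or differentiated, from $n$ observations with independent Gaussian noise of fixed variance. The observed field is continuous on a compact set, and the error is measured in an arbitrary norm. We prove that the average error is a convex function of the design. Consequently, the minimal error of all sequential nonlinear methods is asymptotically equal to the value of a convex program. For homogeneous problems the uniform design solves this program in every invariant norm. We apply the result to recovery in the maximum norm from noisy derivatives. For a periodic surface with Sobolev reproducing kernel space, observed through its gradient, the minimal error is $n^{-1/2}(a\log n-b\log\log n+O(1))$ with explicit $a,b>0$. We also find the leading constant on planar Lipschitz domains, and in the worst case on periodic Hölder balls of order at least two.

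## 1. INTRODUCTION

A surface has to be reconstructed from $n$ noisy measurements of its slope, or a derivative from $n$ noisy function values. Where should one measure if the largest error matters, rather than the mean square error? Can an irregular or sequential choice of points beat a grid?

We treat such questions in the following setting. Let $f$ be a centered Gaussian element of a separable Banach space $\mathcal X$. Let $D$ be a compact metric space, and let $f\mapsto(L_tf)_{t\in D}$ be a bounded linear map from $\mathcal X$ to $C(D,\mathbb R^m)$. The data are

$$y_i=L_{t_i}f+\varepsilon_i, \tag{1}$$

where the $\varepsilon_i$ are $N(0,\sigma^2I)$ and independent of each other and of $f$. Except in Remark 4, $\sigma>0$ is fixed. The aim is to recover $Uf$, where $U$ is a bounded linear map from $\mathcal X$ to a separable Banach space $G$.

A *method* may select each $t_i$ and decide when to stop on the basis of earlier data and independent random numbers. Its output $S\in G$ is any measurable function of this information. For fixed $1\leqslant q<\infty$ its error is $(E\|Uf-S\|^q)^{1/q}$. The infimum of the errors of all methods that use at most $n$ observations on average is denoted by $e_n$.

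Our main result, Theorem 1, states that

$$w_n\leqslant e_n\leqslant(1+o(1))\,w_n, \tag{2}$$

where $w_n^q$ is the minimum of a convex functional on the probability measures on $D$. The minimizers are characterized by an equivalence theorem. If the problem is invariant under a transitive compact group, the invariant measure is a minimizer. No regularity of the covariance is needed beyond the continuity of the observed field, and the $o(1)$ is uniform in $U$, $G$, and $q$.

The lower bound in (2) loses nothing, so it also yields terms of lower order. Let $f$ be a Gaussian surface on the unit torus whose reproducing kernel space consists of the functions of mean zero in $W_2^s$, $s>2$. For gradient data, the maximum norm, and $q=1$ we obtain

$$e_n=\frac{\sigma}{\sqrt{2\pi n}}\Big(\frac{\log n}{s-1}-\frac34\log\log n+O(1)\Big). \tag{3}$$

The square grid attains (3). Theorem 2 covers all dimensions and all orders of observed and recovered derivatives, for sufficiently smooth periodic fields. Theorem 3 gives the leading term on planar Lipschitz domains, and Theorem 4 is a worst case counterpart.

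Our starting point is Ritter [15], who determines the order of the minimal errors for differentiation on $[0,1]$, pointwise and in $L_2$. In Remark 5 he shows, using results of Plaskota [12], that noisy derivatives are more powerful than noisy function values. In Remark 7 he asks for the order in the maximum norm. Theorem 2 quantifies the first effect with sharp constants in the periodic case, and Remark 4 answers the question. The treatment of sequential methods by conditioning is standard, see [13, 19].

If $G$ is a Hilbert space and $q=2$, the squared error is the trace of a covariance operator. Convexity, the equivalence theorem, and the use of symmetry are then classical, see Kiefer [10] and Chaloner and Verdinelli [4]. An expected maximum has no such formula, since it depends on the correlations at all scales. Katz-Samuels et al. [9] use a criterion of this kind in finite dimension and show its convexity for diagonal information matrices. Jourdain and Pagès [8] compare Gaussian laws with their mixtures in the convex order. We are not aware of an earlier statement of the general convexity property, Lemma 1, although its proof is short.

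For gradient data on a grid, the logarithmic growth of the mean square noise is known from wavefront reconstruction, see Fried [6]. Hall and Yatchew [7] study rates of estimation from derivative data. The two terms in (3) are those of the maximum of the Gaussian free field, found by Bolthausen, Deuschel, and Giacomin [2] and by Bramson and Zeitouni [3]. We use the version of Acosta [1]. Our contribution to (3) is that no design and no method can improve either term.

## 2. OPTIMAL METHODS FOR A GIVEN DESIGN

The facts in this section are known, see [11, 13]. Let $H\subset\mathcal X$ be the reproducing kernel Hilbert space of $f$. For a finite measure $\mu$ on $D$ put

$$a_\mu(h)=\|h\|_H^2+\int_D|L_th|^2\,d\mu(t)=\langle A_\mu h,h\rangle_H .$$

Let $X_\mu$ be the centered Gaussian element whose reproducing kernel space is $H$ with squared norm $a_\mu$. Its density with respect to the law of $f$ is proportional to $\exp(-\frac12\int|L_tf|^2d\mu)$. Thus

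$$\Phi(\mu):=E\|UX_\mu\|^q=\frac{E\big(\|Uf\|^q\exp(-\frac12\int|L_tf|^2d\mu)\big)}{E\exp(-\frac12\int|L_tf|^2d\mu)} . \tag{4}$$

By the *unit ball* of a centered Gaussian element we mean the unit ball of its reproducing kernel space. The unit ball of a linear image is the image of the unit ball. We say that $X$ *dominates* $Y$ if the unit ball of $X$ contains that of $Y$. Then $X$ has the law of $Y$ plus an independent centered Gaussian element, so $EF(Y)\leqslant EF(X)$ for convex $F$. In particular,

$$a_\zeta\geqslant b\,a_\mu\quad\Longrightarrow\quad\Phi(\zeta)\leqslant b^{-q/2}\,\Phi(\mu), \tag{5}$$

and $\Phi$ decreases as $\mu$ increases.

**PROPOSITION 1.** *Suppose that a method uses the random points $t_1,\dots,t_\nu$, and put $\mu=\sigma^{-2}\sum_{i\leqslant\nu}\delta_{t_i}$. Then*

$$E\|Uf-S\|^q\geqslant E\,\Phi(\mu).$$

*Equality holds for $S=Uh^*$, where the smoothing spline $h^*$ minimizes $\|h\|_H^2+\sigma^{-2}\sum_i|L_{t_i}h-y_i|^2$.*

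Indeed, the selection and stopping rules cancel in Bayes' formula, so the conditional law of $f$ is that of $h^*+X_\mu$. Symmetry and convexity give $E\|z+UX_\mu\|^q\geqslant E\|UX_\mu\|^q$ for all $z\in G$.

**EXAMPLE 1.** Take $D=[0,1]$, $L_tf=f(t)$, $Uf=f^{(k)}$, and $G=L_p$ or $G=C([0,1])$. This is the Gaussian differentiation problem of [15]. Surface reconstruction corresponds to $D\subset\mathbb R^2$, $L_tf=\nabla f(t)$, $Uf=f$, and $G=C(D)$.

## 3. DESIGN PROBLEM AND CONVEXITY

We relax the design to a probability measure $\xi$ on $D$ and put

$$\tau=n/\sigma^2,\qquad w_n=\min_\xi\Phi(\tau\xi)^{1/q}.$$

The minimum exists, because (4) is weakly continuous in $\mu$. We also need the continuous function

$$\gamma_\mu(t)=\operatorname{Cov}\big(\|UX_\mu\|^q,\,|L_tX_\mu|^2\big).$$

**LEMMA 1.** *Let $F:\mathbb R^l\to\mathbb R$ be convex and of polynomial growth, and let $g$ be standard normal in $\mathbb R^l$. Then $\Psi(A)=EF(A^{-1/2}g)$ is convex on the positive definite matrices.*

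*Proof.* By mollification we may assume that $F$ is smooth, with derivatives of polynomial growth. It suffices to find, for each $A_0$, an affine minorant of $\Psi$ that is exact at $A_0$.

The value $\Psi(A)$ depends only on the law $N(0,A^{-1})$. Replacing $F$ by $F\circ A_0^{-1/2}$ and $A$ by $A_0^{-1/2}AA_0^{-1/2}$, we may therefore assume $A_0=I$.

The matrix $B=E\nabla^2F(g)$ is positive semidefinite. Convexity of $F$ and Gaussian integration by parts give

$$\Psi(A)-\Psi(I)\geqslant E\langle\nabla F(g),(A^{-1/2}-I)g\rangle=\operatorname{tr}B(A^{-1/2}-I).$$

Since $x^{-1/2}-1\geqslant-\frac12(x-1)$ for $x>0$, we have $A^{-1/2}-I\succeq-\frac12(A-I)$. Hence

$$\Psi(A)\geqslant\Psi(I)-\tfrac12\operatorname{tr}B(A-I).\qquad∎$$

**THEOREM 1.** *In the setting of Section 1 the following hold.*

(a) *$\Phi$ is convex. A probability measure $\xi$ minimizes $\Phi(\tau\xi)$ if and only if $\gamma_{\tau\xi}$ attains its maximum at every point of the support of $\xi$.*

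(b) *For all $n$ we have $e_n\geqslant w_n$. For every $\delta>0$ there is $n_0$, independent of $U$, $G$, and $q$, such that $e_n\leqslant(1+\delta)w_n$ for $n\geqslant n_0$. This bound is attained by a smoothing spline with at most $n$ points chosen in advance.*

(c) *If a compact group acts continuously and transitively on $D$ and leaves $\Phi$ invariant, then the invariant probability measure is a minimizer.*

The hypothesis of (c) holds, for instance, for a stationary field on a torus, if the observations commute with translations and $\|U\cdot\|$ is translation invariant.

*Proof.* We begin with convexity. Choose finite-dimensional spaces $H_1\subset H_2\subset\cdots$ with dense union in $H$. Let $X_{\mu,l}$ be standard normal in $(H_l,a_\mu)$. In a fixed basis of $H_l$, the matrix of $a_\mu$ is affine in $\mu$. By Lemma 1, $E\|UX_{\mu,l}\|^q$ is convex in $\mu$.

Expand $X_\mu$ in an $a_\mu$-orthonormal basis adapted to the spaces $H_l$. The $X_{\mu,l}$ are distributed as partial sums of this series, which converges in $q$th mean in $\mathcal X$. Hence $\Phi$ is a pointwise limit of convex functions.

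Differentiating (4) along the segment from $\mu$ to $\mu'$ gives the initial slope $-\frac12\int\gamma_\mu\,d(\mu'-\mu)$. Therefore

$$\Phi(\mu')\geqslant\Phi(\mu)-\frac12\int\gamma_\mu\,d(\mu'-\mu). \tag{6}$$

This proves that the condition in (a) is sufficient. Conversely, at a minimizer the slope towards $\tau\delta_t$ is nonnegative. Thus $\gamma_{\tau\xi}(t)\leqslant\int\gamma_{\tau\xi}\,d\xi$ for all $t$, which is the stated condition.

Let $\mu'$ be a random measure with finite mean. Taking $\mu=E\mu'$ in (6), we get

$$E\,\Phi(\mu')\geqslant\Phi(E\mu'). \tag{7}$$

For the measure in Proposition 1, the mean has mass at most $\tau$. Hence $e_n\geqslant w_n$. Applying (7) to the image of $\tau\xi$ under a Haar distributed group element proves (c).

For the upper bound we discretize by leverage sampling, a device used for graphs by Spielman and Srivastava [16]. Put

$$\kappa=2+\sup\{\operatorname{tr}(I-A_\mu^{-1}):\mu(D)\leqslant\tau\}.$$

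We claim that

$$\kappa\log\kappa=o(n). \tag{8}$$

Let $\mathcal N(\epsilon)$ be the covering number of $D$ for the pseudometric $(E|L_tf-L_{t'}f|^2)^{1/2}$. This is the Hilbert–Schmidt distance of $L_t$ and $L_{t'}$ on $H$. Since the observed field is continuous, Sudakov's theorem gives $\epsilon^2\log\mathcal N(\epsilon)\to0$, see [11, Corollary 3.19].

Let $P$ project onto the span of the ranges of the $L_t^*$, with $t$ in a minimal $\epsilon$-net. We have $I-A_\mu^{-1}\preceq I$ and $I-A_\mu^{-1}\preceq A_\mu-I$. Using the first bound on the range of $P$ and the second on its complement, we find

$$\operatorname{tr}(I-A_\mu^{-1})\leqslant m\,\mathcal N(\epsilon)+\tau\epsilon^2 .$$

Take $\epsilon^2=b/\log n$ with any fixed $b>0$. Then $\mathcal N(\epsilon)\leqslant\sqrt n$ for large $n$, and (8) follows.

Now let $0<\eta<1/4$, let $\xi$ be a minimizer, and set $\tau'=(1-2\eta)\tau$ and $\mu=\tau'\xi$. Put

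$$M_t=A_\mu^{-1/2}L_t^*L_tA_\mu^{-1/2},\qquad\text{so that}\qquad\int M_t\,d\mu=I-A_\mu^{-1}.$$

Let $\varpi$ be the probability density with respect to $\mu$ that is proportional to $\operatorname{tr}M_t+\kappa/\tau'$. The normalizing constant is at most $2\kappa$. Draw $t_1,\dots,t_J$ independently from $\varpi\mu$, and define

$$\zeta=\sum_{i=1}^J\frac{\delta_{t_i}}{J\varpi(t_i)},\qquad Z_i=\frac{M_{t_i}}{J\varpi(t_i)},\qquad Y_i=EZ_i-Z_i .$$

Then $E\zeta=\mu$, each weight is at most $2\tau'/J$, and $0\preceq Z_i\preceq uI$ with $u=2\kappa/J$. Moreover,

$$A_\mu^{-1/2}A_\zeta A_\mu^{-1/2}=I-\sum Y_i,\qquad\sum EY_i^2\preceq V:=u(I-A_\mu^{-1}+\Pi),$$

where $\Pi$ is any orthogonal projection of rank one. Note that $u\leqslant\|V\|\leqslant2u$ and $\operatorname{tr}V/\|V\|\leqslant\kappa+1$.

The matrix Bernstein inequality [18, Theorem 7.7.1] applies to independent centered symmetric matrices with $Y_i\preceq uI$ and $\sum EY_i^2\preceq V$. It states that

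$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_i\Big)>\eta\Big)\leqslant\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\eta^2/2}{\|V\|+u\eta/3}\Big)$$

for $\eta\geqslant\|V\|^{1/2}+u/3$. It extends to our operators by compression to increasing finite-dimensional subspaces.

For $J=\lceil C\eta^{-2}\kappa\log\kappa\rceil$, with a suitable absolute constant $C$, this probability is less than $1/2$. By Chebyshev's inequality, so is the probability that $\zeta(D)>(1+\eta)\tau'$. Hence some realization satisfies

$$\zeta(D)\leqslant(1-\eta)\tau,\qquad a_\zeta\geqslant(1-\eta)a_\mu\geqslant(1-3\eta)a_{\tau\xi}.$$

Observe $\lceil\sigma^2\zeta(\{t\})\rceil$ times at each atom $t$ of $\zeta$. This takes at most $(1-\eta)n+J$ observations, which by (8) is at most $n$ for large $n$. By (5) and Proposition 1, the error is at most $(1-3\eta)^{-1/2}w_n$. ∎

*Remark 1.* An $n$-point design is exactly optimal whenever it has the same quadratic form $a_\mu$ as a minimizer. For example, consider function values of a stationary Gaussian trigonometric polynomial of degree less than $n/2$. Then $n$ equidistant points are optimal among all methods, simultaneously for all translation invariant seminorms and all $q$.

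## 4. ERROR BOUNDS FOR NOISY DERIVATIVES

From now on $q=1$ and $G$ carries the maximum norm. We write $x\lesssim y$ for $x\leqslant Cy$ with $C$ independent of $n$, and $\asymp$ for two-sided bounds. The symbol $\sim$ means that the ratio tends to one.

Let $D=\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure $\lambda$. Frequencies $\omega$ range over $2\pi\mathbb Z^d\setminus\{0\}$, and $\|h\|_s^2=\sum|\omega|^{2s}|\hat h(\omega)|^2$. A centered stationary Gaussian field has *spectrum* $\Sigma$ if its covariance is $\sum\Sigma(\omega)e^{i\omega\cdot(x-y)}$.

We observe $L_tf=\nabla^jf(t)$, the array of all $d^j$ partial derivatives of order $j\geqslant0$. We recover $Uf=\partial^\alpha f$ with $|\alpha|=k$. Put

$$c=(2\pi)^{-d}\int_{S^{d-1}}u^{2\alpha}\,du,\qquad\Lambda(N)=\sqrt{2d}\,\log N-\frac{3}{2\sqrt{2d}}\log\log N .$$

Here $du$ is surface measure, which is counting measure if $d=1$. Fix a smooth radial function $0\leqslant\chi\leqslant1$ with $\chi=1$ on $\{|u|\leqslant1\}$ and $\chi=0$ on $\{|u|\geqslant2\}$.

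**LEMMA 2.** *Let $Z$ have spectrum $\omega^{2\alpha}|\omega|^{-2k-d}\,\theta_N(\omega)$, where*

$$|\theta_N(\omega)-1_{|\omega|\leqslant N}|\leqslant K\min(|\omega|/N,\,N/|\omega|)^2$$

*with a fixed $K$. Let $Q$ be a fixed cube of side at most $1/2$. Then, as $N\to\infty$, both $E\sup_QZ$ and $E\|Z\|_\infty$ equal $\sqrt c\,\Lambda(N)+O(1)$, and $\operatorname{Var}Z(x)=c\log N+O(1)$.*

*Proof.* Let $2^{l_0}\leqslant N<2^{l_0+1}$. Replacing $\theta_N(\omega)$ by $\chi(2^{-l_0}\omega)$ changes the covariance by $O(1)$. Split this multiplier into the pieces $\chi(2^{-l}\omega)-\chi(2^{1-l}\omega)$, $1\leqslant l\leqslant l_0$.

By Poisson summation, the $l$th piece contributes $\sum_{z\in\mathbb Z^d}\psi(2^l(x+z))$ to the covariance at lag $x\in[-\frac12,\frac12]^d$. Here $\psi$ is a fixed Schwartz function with $\psi(0)=c\log2$. The contribution is $c\log2+O(2^l|x|+2^{-l})$ if $2^l|x|\leqslant1$, and $O((2^l|x|)^{-1})$ otherwise. Hence, for $x,y\in Q$,

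$$\operatorname{Cov}(Z(x),Z(y))=-c\log\max(|x-y|,1/N)+O(1).$$

From $1-\cos u\leqslant|u|$ we also get $E(Z(x)-Z(y))^2\lesssim N|x-y|$.

After rescaling, these two estimates are the hypotheses of [1, Theorem 1.1]. Its conclusion is that

$$\mathbb P\big(|\sup\nolimits_QZ-\sqrt c\,\Lambda(N)|>u\big)\leqslant Ce^{-u/C}$$

for all $u\geqslant0$, uniformly for large $N$. Finally, $\|Z\|_\infty$ is the largest of $2^{d+1}$ such suprema. ∎

The next theorem exhibits three regimes, according to the sign of $\Delta=k+d/2-j$.

**THEOREM 2.** *Let $s>\max(j,k)+d/2$, and suppose that $H=\{h\in W_2^s(\mathbb T^d):\int h=0\}$ as sets. Put $N=\tau^{1/(2s-2j)}$.*

(i) *If $\Delta>0$, then $e_n\asymp\tau^{-1/2}N^\Delta\sqrt{\log N}$. If moreover $\|h\|_H=\|h\|_s$, then*

$$e_n\sim\Big(\frac{\pi cd}{(s-j)\sin(\pi\Delta/(s-j))}\Big)^{1/2}\tau^{-1/2}N^\Delta\sqrt{\log N}.$$

(ii) *If $\Delta=0$, then $\sqrt\tau\,e_n=\sqrt c\,\Lambda(N)+O(1)$.*

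(iii) *If $\Delta<0$, then $\sqrt\tau\,e_n\to E\|Y\|_\infty<\infty$, where $Y$ has spectrum $\omega^{2\alpha}|\omega|^{-2j}$.*

*The same statements hold for the error of the smoothing spline on the regular grid with $\lfloor n^{1/d}\rfloor^d$ points.*

For $d=2$, $j=1$, and $k=0$ we have $c=1/(2\pi)$, and (ii) becomes (3). Stationarity is not assumed in (ii) and (iii).

*Proof.* We first compare the grid with Lebesgue measure. Let $M=\lfloor n^{1/d}\rfloor$, and let $[\,\cdot\,]$ denote the mean over the grid. Write $h=h_0+h_1$, where $h_0$ contains the frequencies with $|\omega|_\infty<\pi M$. Then $[|\nabla^jh_0|^2]=\|\nabla^jh_0\|_{L_2}^2$. Since $s-j>d/2$, the Cauchy–Schwarz inequality in each aliasing class gives

$$[|\nabla^jh_1|^2]+\|\nabla^jh_1\|_{L_2}^2\lesssim M^{-2(s-j)}\|h\|_H^2 .$$

For $0<\eta<1$ it follows that

$$[|\nabla^jh|^2]\geqslant(1-\eta)\|\nabla^jh\|_{L_2}^2-C\eta^{-1}M^{-2(s-j)}\|h\|_H^2 .$$

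Choose $\eta=M^{d/2-(s-j)}$. The form of the grid design is then at least $(1-O(n^{-\epsilon}))\,a_{\tau\lambda}$ for some $\epsilon>0$. By (5), the error of the grid is at most $(1+O(n^{-\epsilon}))\,\Phi(\tau\lambda)$.

Next, $b_1\|h\|_s^2\leqslant\|h\|_H^2\leqslant b_2\|h\|_s^2$ with positive constants $b_1,b_2$. By domination, $\Phi$ lies between the functionals of the two stationary fields with these squared norms. Theorem 1(b),(c) applies to both. It therefore remains to evaluate $E\|Z\|_\infty$, for fixed $b>0$, where $Z$ has spectrum

$$\frac{\omega^{2\alpha}}{b|\omega|^{2s}+\tau|\omega|^{2j}}=\frac1\tau\cdot\frac{\omega^{2\alpha}}{|\omega|^{2j}}\cdot\frac1{1+b(|\omega|/N)^{2(s-j)}}. \tag{9}$$

If $\Delta=0$, then $d$ is even and $2(s-j)>2$. Lemma 2 applies to $\sqrt\tau Z$ and gives (ii).

If $\Delta<0$, then $Y$ has continuous paths and dominates $\sqrt\tau Z$. On the other hand, $\sqrt\tau Z$ dominates each of its Fourier partial sums, and these converge in law to the partial sums of $Y$. This gives (iii).

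Let $\Delta>0$ and $\rho(u)=u^{2\alpha}/(b|u|^{2s}+|u|^{2j})$. The variance of $Z$ is a Riemann sum, and

$$v^2:=\operatorname{Var}Z(x)\sim\tau^{-1}N^{2\Delta}(2\pi)^{-d}\int_{\mathbb R^d}\rho .$$

For $b=1$,

$$(2\pi)^{-d}\int_{\mathbb R^d}\rho=\frac{\pi c}{2(s-j)\sin(\pi\Delta/(s-j))}.$$

So it suffices to show that $E\|Z\|_\infty\sim v\sqrt{2d\log N}$.

For small $\epsilon>0$ we have $E(Z(x)-Z(y))^2\lesssim v^2(N|x-y|)^\epsilon$. By Dudley's bound, the supremum of $|Z|$ over a cube of side $1/N$ has mean $O(v)$. Gaussian concentration and a union bound over $O(N^d)$ cubes give $E\|Z\|_\infty\leqslant v(\sqrt{2d\log N}+O(1))$.

Conversely, take an even, smooth, compactly supported $\rho_0$ with $0\leqslant\rho_0\leqslant\rho$ and $\int\rho_0\geqslant(1-\eta)\int\rho$. The field obtained by replacing $\rho$ with $\rho_0$ is dominated by $Z$. By Poisson summation, its correlations are at most $\eta$ at distances exceeding $C_\eta/N$. Apply the Sudakov–Fernique comparison with independent variables on a grid of this spacing. It gives $E\|Z\|_\infty\geqslant(1-\eta-o(1))\,v\sqrt{2d\log N}$, and (i) follows. ∎

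*Remark 2.* Let $G=L_p$ with $q=p<\infty$, and $\|h\|_H=\|h\|_s$. The same reduction gives $e_n\sim(E|g|^p)^{1/p}\,v$, where $g$ is standard normal and $v^2$ is the sum of (9) with $b=1$. Thus passing to the maximum norm costs a factor of order $\sqrt{\log n}$ if $\Delta\geqslant0$, and only a constant if $\Delta<0$. Worst case analogues of (i) in the white noise model are due to Donoho [5].

On a bounded domain there is no transitive symmetry, but (7) can still be applied to local translations.

**THEOREM 3.** *Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain, let $s>2$, and suppose that $H=\{h\in W_2^s(\Omega):\int_\Omega h=0\}$ as sets. For recovering $f$ in the maximum norm from noisy gradients on $\overline\Omega$,*

$$e_n\sim\sigma\sqrt{\frac{|\Omega|}{2\pi n}}\cdot\frac{\log n}{s-1}.$$

*Proof.* The assertion is invariant under scaling, so assume $\overline\Omega\subset(0,1)^2\subset\mathbb T^2$. Put

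$$r_n=(2\pi\tau)^{-1/2}\,\frac{\log n}{s-1}.$$

By Theorem 1 we have to show $w_n\sim|\Omega|^{1/2}r_n$.

We start with the lower bound. For periodic $u$, let $Tu$ be its restriction to $\Omega$ minus its mean over $\Omega$. Choose $b$ with $\|Tu\|_H^2\leqslant b\|u\|_s^2$. Let a tilde refer to the periodic field with squared norm $b\|\cdot\|_s^2$. Then $a_\mu(Tu)\leqslant\tilde a_\mu(u)$, so $X_\mu$ dominates $T\tilde X_\mu$.

Fix a small square $Q$ with a corner at $0$, and let $\Omega_Q=\{x:x+Q\subset\Omega\}$. Half the oscillation on $Q$ is the norm of $C(Q)$ modulo constants. Hence (7) applies to

$$\tilde\Phi(\mu)=\tfrac12E\operatorname{osc}_Q\tilde X_\mu=E\sup\nolimits_Q\tilde X_\mu .$$

For $x\in\Omega_Q$ we have $\|Tu\|_\infty\geqslant\frac12\operatorname{osc}_{x+Q}u$. By stationarity, $\Phi(\mu)\geqslant\tilde\Phi(\mu(\cdot+x))$.

Let $\mu$ have mass $\tau$. The mean of the translates $\mu(\cdot+x)$ over $x\in\Omega_Q$ is at most $\tau\lambda/|\Omega_Q|$. By (7), (9), and Lemma 2,

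$$\Phi(\mu)\geqslant\tilde\Phi(\tau\lambda/|\Omega_Q|)\sim|\Omega_Q|^{1/2}r_n .$$

As $Q$ shrinks, $|\Omega_Q|\to|\Omega|$, which proves the lower bound.

For the upper bound we use the following observation. Suppose that every $u$ in the unit ball of a periodic centered Gaussian field $Y$ satisfies

$$\|u\|_s\leqslant K,\qquad\Big|\int u\Big|\leqslant K\tau^{-1/2},\qquad\|\nabla u\|_{L_2}\leqslant z\tau^{-1/2},$$

with fixed $K$ and $z$. Then

$$E\|Y\|_\infty\leqslant(z+o(1))\,r_n,\qquad\sup_x\operatorname{Var}Y(x)\lesssim\tau^{-1}\log n. \tag{10}$$

Indeed, for $0<\epsilon<1$ we have $\epsilon K^{-2}\|u\|_s^2+(1-\epsilon)\tau z^{-2}\|\nabla u\|_{L_2}^2\leqslant1$. So $Y-\int Y$ is dominated by a field of the form (9). Apply Lemma 2 and let $\epsilon\to0$.

Fix $0<\eta<1/2$ and a strip $\Gamma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\delta\}$ with $|\Gamma|\leqslant\eta^3$. Let $\xi$ spread mass $1-\eta$ uniformly over $\Omega$ and mass $\eta$ uniformly over $\Gamma$. Put $\mu=\tau\xi$. If $a_\mu(h)\leqslant1$, then $\|h\|_{W_2^s}\lesssim1$ and

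$$\|\nabla h\|_{L_2(\Omega)}^2\leqslant\frac{|\Omega|}{(1-\eta)\tau},\qquad\|\nabla h\|_{L_2(\Gamma)}^2\leqslant\frac{\eta^2}\tau .$$

Choose $\varphi\in C_c^\infty(\Omega)$ with $0\leqslant\varphi\leqslant1$ and $\varphi=1$ on $\Omega\setminus\Gamma$. By Rellich's theorem there is a closed subspace $H_0\subset H$ of finite codimension, independent of $n$, on which

$$(1+\|\nabla\varphi\|_\infty)\|h\|_{L_2}\leqslant\eta\|\nabla h\|_{L_2}.$$

For $h\in H_0$ with $a_\mu(h)\leqslant1$ we obtain

$$\|\nabla(\varphi h)\|_{L_2}\leqslant(1+\eta)\Big(\frac{|\Omega|}{(1-\eta)\tau}\Big)^{1/2},\qquad\|(1-\varphi)h\|_{W_2^1}\leqslant C_\Omega\,\eta\,\tau^{-1/2}.$$

Split $X_\mu=X'+X''$ according to $H_0$ and its $a_\mu$-orthogonal complement. Let $\mathcal E$ be an extension operator from $\Omega$ to $\mathbb T^2$ that is bounded in both $W_2^1$ and $W_2^s$. It is obtained from Stein's operator [17] by a cutoff and interpolation. Applying (10) to $\varphi X'$ and to $\mathcal E((1-\varphi)X')$ gives

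$$E\|X'\|_\infty\leqslant\Big(\frac{1+\eta}{\sqrt{1-\eta}}\,|\Omega|^{1/2}+C'_\Omega\,\eta+o(1)\Big)r_n .$$

By Poincaré's inequality, (10) also applies to $\mathcal EX_\mu$. Its variance bound shows that $\|h\|_\infty\lesssim(\tau^{-1}\log n)^{1/2}$ whenever $a_\mu(h)\leqslant1$. Since $X''$ has fixed dimension, $E\|X''\|_\infty=o(r_n)$. Let $\eta\to0$. ∎

In the critical regime the Gaussian lower bound is strong enough to settle a worst case problem as well.

**THEOREM 4.** *Let $\beta\geqslant2$, and let $\mathcal F$ be the set of functions of mean zero in the unit ball of the Hölder space $C^\beta(\mathbb T^2)$. For methods that use at most $n$ noisy gradients,*

$$\inf_S\sup_{f\in\mathcal F}E\|f-S\|_\infty=\frac\sigma{\sqrt{2\pi n}}\Big(\frac{\log n}\beta+O(\log\log n)\Big).$$

*A linear method on the square grid attains this bound.*

*Proof.* For the lower bound, let $f$ be Gaussian with spectrum $b^2|\omega|^{-2}1_{|\omega|\leqslant N}$, where

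$$b=\tau^{-1/2}\log n,\qquad N^\beta=\sqrt n/\log^3n .$$

By Lemma 2 and Gaussian concentration, $\|f\|_\infty\leqslant Cb\log n$ with probability at least $1-n^{-4}$. Bernstein's inequality $\|f\|_{C^\beta}\lesssim N^\beta\|f\|_\infty$ then gives $\mathbb P(f\notin\mathcal F)\leqslant n^{-4}$ for large $n$.

Truncating the output of a method to $[-1,1]$ does not increase its error on $\mathcal F$. After truncation, its average error exceeds its worst case error by at most $O(n^{-2})$. By Theorem 1, the average error is at least $E\|Z\|_\infty$, where $Z$ has spectrum

$$\tau^{-1}(1+\log^{-2}n)^{-1}\,|\omega|^{-2}\,1_{|\omega|\leqslant N}.$$

Lemma 2 yields the lower bound.

For the upper bound, put $M=\lfloor\sqrt n\rfloor$ and now $N=n^{1/(2\beta)}$. With data $y_t$ on the $M\times M$ grid, define

$$S(x)=M^{-2}\sum_tK(x-t)\cdot y_t,\qquad K(x)=\sum_\omega\frac{-i\omega}{|\omega|^2}\,\chi(\omega/N)\,e^{i\omega\cdot x}.$$

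For large $n$ we have $2N\leqslant M$, and the noise part of $S$ has spectrum $\sigma^2M^{-2}|\omega|^{-2}\chi(\omega/N)^2$. By Lemma 2, its expected maximum norm is $(2\pi\tau)^{-1/2}(\Lambda(N)+O(1))$.

It remains to bound the bias. Let $f_R$ be obtained from $f\in\mathcal F$ by the multiplier $\chi(\omega/R)$. On the data $\nabla f_M(t)$ the grid sum is exact and returns $f_N$. Jackson's inequalities give

$$\|f-f_N\|_\infty\lesssim N^{-\beta}=n^{-1/2},\qquad\|\nabla(f-f_M)\|_\infty\lesssim M^{1-\beta}\lesssim n^{-1/2}.$$

A dyadic decomposition shows $|K(x)|\lesssim\min(N,1/|x|)$ on $[-\frac12,\frac12]^2$, so $M^{-2}\sum_t|K(x-t)|\lesssim1$. Hence the bias is $O(n^{-1/2})$. ∎

*Remark 3.* The sharp constants above concern fixed $\sigma>0$. For exact data the restriction to $n$ points affects the leading term, and the relaxation to measures does not determine the constants.

*Remark 4.* The order asked for in [15, Remark 7] can be found directly, for all noise levels. Let $f$ be Gaussian with $H=W_2^{r+1}([0,1])$ as sets. Recover $f^{(k)}$, $k\leqslant r$, in the maximum norm from noisy function values. Then, uniformly in $n\geqslant1$ and $\sigma>0$,

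$$e_n\asymp N^{-(r-k+1/2)}\sqrt{\log(N+1)},\qquad N=\min\big(n,\max(1,\tau^{1/(2r+2)})\big).$$

For the upper bound use equidistant points, or the zero method if $n\leqslant r+1$. As in [15], the sampling inequality of Ragozin [14] and the Landau inequality show that $a_\mu(h)\leqslant1$ implies $\|h\|_{L_2}\lesssim N^{-(r+1)}$ and $\|h^{(k)}\|_\infty\lesssim N^{-(r-k+1/2)}$. Also $|h^{(k)}(x)-h^{(k)}(y)|\lesssim|x-y|^{1/2}$. These bounds control the standard deviation and the increments of $X_\mu^{(k)}$, and Dudley's bound gives the claim.

For the lower bound, a method uses at most $2n$ points with probability at least $1/2$. Given such points, divide $[0,1]$ into $J=\lceil8N\rceil$ equal intervals. At least half of them contain at most $4n/J$ points, hence none if $N=n$. On these intervals place the bumps

$$h_i(x)=J^{-(r+1/2)}\psi(Jx-i),\qquad0\neq\psi\in C_c^\infty(0,1).$$

Then $a_\mu(\sum c_ih_i)\lesssim\sum c_i^2$. So $X_\mu$ dominates a constant multiple of $\sum g_ih_i$ with independent standard normal $g_i$. Now use Proposition 1 and $E\max_i|g_i|\asymp\sqrt{\log J}$.
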